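\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\un}{\boldsymbol 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\colsp}{span}

\begin{document}
\title{Attainable Rate Curves of a Distributed\\
Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider agents that minimize a sum of convex costs by distributed ADMM. When
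the costs are twice differentiable at the solution and the sum of their
Hessians is positive definite, Iutzeler, Bianchi, Ciblat and Hachem expressed
the asymptotic rate as a spectral radius $\alpha(\rho)$, where $\rho$ is the
step-size. We determine how this rate can depend on $\rho$. On a compact
interval, up to a positive factor and uniform approximation, the curves
$-\log\alpha$ are exactly the continuous Green potentials
$\int\log|(\rho+t)/(\rho-t)|\,d\mu(t)$ with $\mu\ge0$. Strongly convex
quadratic costs produce all these shapes, with rates close to one. This holds
on every network if the dimension may grow, and in dimension one if the network
may grow. We deduce the sharp bound on the gain from tuning $\rho$ to relative
precision $\delta$. It has order $\log(1/\delta)$, and in the worst case every
search with a fixed number of rate evaluations loses a factor of that order.
For a fixed network and dimension we give a modulus of continuity of $\alpha$,
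which is sharp on the line network.
\end{abstract}

\section{Introduction}

Consider $N>1$ agents that hold convex costs $f_1,\dots,f_N$ on $\RR^K$ and must
agree on a solution of
\begin{equation}\label{problem}
\inf_{x\in\RR^K}\ \sum_{n=1}^N f_n(x).
\end{equation}
The Alternating Direction Method of Multipliers (ADMM) is a standard tool for
this task \cite{schizas,boyd}, and its performance depends heavily on a
step-size $\rho>0$. Iutzeler, Bianchi, Ciblat and Hachem \cite{ibch} studied a
version in which the agents form overlapping clusters. They identified its rate
with the spectral radius $\alpha(\rho)$ of an explicit matrix. For scalar costs
of equal curvature on the centralized and ring networks, they showed that
$\alpha$ first decreases and then increases, and they located its minimum. They
proposed their formula as a means of selecting $\rho$.

Our main result determines how much of this picture survives in general. Call
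$u=-\log\alpha$ the \emph{speed}. Under the assumptions of \cite{ibch}, on every
compact interval of step-sizes, $u$ is a superposition with nonnegative weights
of the logarithmic peaks
\begin{equation}\label{green}
g(\rho,t)=\log\left|\frac{\rho+t}{\rho-t}\right|,\qquad t>0 .
\end{equation}
Conversely, every continuous superposition is a uniform limit of rescaled speed
curves. One may fix the network and let $K$ grow, or fix $K=1$ and let the
network grow. No other property of the speed curves can therefore be valid in
general, if it is preserved by rescaling and by uniform limits.

In particular, $\alpha$ can have any number of wells, at prescribed places, in
which ADMM is faster than elsewhere by any prescribed factor. Deep wells must be
exponentially narrow, and we find the exact trade-off between depth and width.
We also prove a lower bound for procedures that select $\rho$ by evaluating the
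rate. A second theorem limits these effects in terms of $N$ and $K$.

The argument runs as follows. We let $\rho$ be complex. The speed is then a
nonnegative superharmonic function on a half-plane, and this gives the
representation. Most of the work goes into the converse. We construct systems of
damped oscillators whose decay rate approximates a given sum of peaks. We then
choose costs for which the slowest modes of ADMM reproduce these oscillators.

Optimal step-sizes are known in closed form for several structured quadratic
problems \cite{erseghe,teixeira,ghadimi,franca}. Other works optimize a bound
that holds over a class of costs \cite{shi,nishihara,giselsson}. Such a bound
does not describe the curve of an individual instance. For general linear
problems, Lorenz and Tran-Dinh \cite{lorenz} confine the eigenvalues to a disc,
note that their dependence on the step-size is complicated, and derive a
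heuristic rule. Song \emph{et al.} \cite{song} run numerical gradient descent on
the spectral radius. To our knowledge, the set of possible curves
$\alpha(\cdot)$ has not been described before.

Several ingredients are borrowed. The subharmonicity of the spectral radius is
due to Vesentini \cite{vesentini}. Converse results for unrestricted analytic
families of operators go back to S{\l}odkowski \cite{slodkowski}, whereas our
family must come from convex costs on a network. The proof of Theorem~\ref{th2}
follows the pattern of the Schwarz lemma for roots of polynomials
\cite{nokrane}. Its extremal example uses the matching of step-size and
curvature that yields finite termination of related iterations on trees
\cite{zhang,sinha}.

Section~\ref{sec-pb} recalls the setting and Section~\ref{sec-main} states the
two theorems. Section~\ref{sec-cases} applies the first one to step-size
selection. The proofs are in Sections~\ref{sec-prf} and~\ref{sec-prf2}.
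Section~\ref{sec-num} gives numerical values and Section~\ref{sec-concl}
concludes.

\section{Assumptions, Algorithm description}\label{sec-pb}

\subsection{Assumptions}

A \emph{network} is a collection of clusters
$A_1,\dots,A_L\subset\{1,\dots,N\}$, each with at least two agents. A graph is
regarded as the network whose clusters are its edges. We keep the hypotheses of
\cite{ibch}.

\begin{assumption}\label{a1}
The $f_n$ are proper, lower semicontinuous and convex. Problem \eqref{problem}
has a minimizer $x_\star$ at which they are twice differentiable, and the
Hessians $H_n=\nabla^2f_n(x_\star)$ satisfy $\sum_nH_n>0$.
\end{assumption}

\begin{assumption}\label{a2}
The clusters cover $\{1,\dots,N\}$ and their intersection graph is connected.
\end{assumption}

An \emph{instance} is a network together with costs satisfying these
assumptions.

\subsection{The algorithm and its rate}

Let $T=\sum_\ell|A_\ell|$. Let $S$ be the $T\times N$ matrix that maps
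$x\in\RR^N$ to the list of its restrictions to the clusters. Let $\Pi$ be the
orthogonal projection of $\RR^T$ that averages within each cluster. Put
$M=S\otimes I_K$, $P=\Pi\otimes I_K$ and $H=\diag(H_1,\dots,H_N)$. The
algorithm is
\begin{align*}
x_{j+1}&=\arg\min_x\ \sum_nf_n(x(n))+\frac\rho2\|Mx-z_j+\lambda_j/\rho\|^2,\\
z_{j+1}&=P(Mx_{j+1}+\lambda_j/\rho),\qquad
\lambda_{j+1}=\lambda_j+\rho(Mx_{j+1}-z_{j+1}).
\end{align*}
Let $\Pi_\cK$ be the orthogonal projection on $\cK=\colsp(P)+\colsp(M)$, and set
\begin{equation}\label{defR}
Q=\rho M(H+\rho M^*M)^{-1}M^*,\qquad R(\rho)=(\Pi_\cK-P-Q)(I-2P).
\end{equation}
For $\rho>0$ we have $\cK=\colsp(P+Q)$, so the spectral radius $\alpha(\rho)$ of
$R(\rho)$ is the rate defined in \cite[Th.~2]{ibch}. That theorem gives
$\|x_j-\un\otimes x_\star\|\le(\alpha+o(1))^j$. All our examples are quadratic.
In that case the error on $\lambda_j+\rho z_j$ is multiplied by $R(\rho)$ at
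each step $j\ge1$, and $\alpha$ is the exact asymptotic factor of the iteration.
We write
\[
u=-\log\alpha,\qquad \tau=\frac{\alpha}{1-\alpha},\qquad
V=S^*(I-\Pi)S,\qquad W=S^*\Pi S .
\]

\section{Main results}\label{sec-main}

Fix $\cI=[\rho_-,\rho_+]$ with $0<\rho_-<\rho_+<\infty$. The kernel
\eqref{green} is the Green function of the half-plane
$\Omega=\{\re\rho>0\}$. Let $\cP(\cI)$ be the set of continuous functions
$\phi:\cI\to\RR$ of the form
\[
\phi(\rho)=\int_\cI g(\rho,t)\,d\mu(t),
\]
where $\mu$ is a finite nonnegative measure.

\begin{theorem}\label{th1}
The following statements hold.
\begin{itemize}
\item[i)] The speed of every instance, restricted to $\cI$, belongs to
$\cP(\cI)$. So does every uniform limit on $\cI$ of positive multiples of
speeds.
\item[ii)] Let $\phi\in\cP(\cI)$ and $\eta>0$. There is a dimension $K$ with
the following property. For every network satisfying Assumption~\ref{a2} and
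every small enough $\eps>0$, there are strongly convex quadratic costs on
$\RR^K$ such that
\begin{equation}\label{approx}
\max_{\rho\in\cI}\,|u(\rho)/\eps-\phi(\rho)|<\eta .
\end{equation}
\item[iii)] For the same $\phi$ and $\eta$, inequality \eqref{approx} also
holds with $K=1$, for some $\eps>0$, some connected simple graph and some
strongly convex quadratic costs.
\end{itemize}
\end{theorem}

The factor $\eps$ cancels in the ratios $u(\rho)/u(\rho')$, which measure the
benefit of tuning. Items ii) and iii) give no bound on the size or on the
condition number of the instance. The next result shows that very deep wells do
require a large size.

\begin{theorem}\label{th2}
Let $d=K(N-1+\rank W)$, so that $d<2NK$.
\begin{itemize}
\item[i)] For every instance and all $\rho,\rho'>0$,
\begin{equation}\label{pick}
\frac{|\tau(\rho)-\tau(\rho')|}{\tau(\rho)+\tau(\rho')}
\le\left(\frac{|\rho-\rho'|}{\rho+\rho'}\right)^{1/d}.
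\end{equation}
\item[ii)] On the line network $A_\ell=\{\ell,\ell+1\}$, $1\le\ell<N$, we have
$d=2K(N-1)$. For all $N,K,\rho,\rho'$, the supremum of the left side of
\eqref{pick} over the costs equals the right side. It is attained if $K=1$.
\end{itemize}
\end{theorem}

For $\rho\ne\rho'$, inequality \eqref{pick} gives
$\tau(\rho)/\tau(\rho')\le\coth\bigl(g(\rho,\rho')/(2d)\bigr)$. Thus a
step-size that is wrong by a factor of two multiplies $\tau$ by at most
$1+2d/\log3$. On the line network this bound is accurate up to its additive
constant.

\section{Special cases}\label{sec-cases}

We apply Theorem~\ref{th1} to particular potentials. In the variable
$y=\log\rho$ the kernel is a convolution kernel:
\begin{equation}\label{kappa}
g(e^y,e^{y'})=\kappa(y-y'),\qquad
\kappa(y)=\log\coth\frac{|y|}2=2\sum_{j\ge1\text{ odd}}\frac{e^{-j|y|}}j .
\end{equation}
Its Fourier transform is
$\hat\kappa(\xi)=4\sum_{j\ge1\text{ odd}}(j^2+\xi^2)^{-1}>0$, and
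$\int\kappa=\pi^2/2$. A \emph{$\delta$-window} is an interval
$\cJ=[\rho_0e^{-\delta},\rho_0e^{\delta}]$.

\subsection{Prescribed landscapes}

\begin{coro}\label{c1}
Let $\phi$ be any continuous function on $\cI$ and let $\eta>0$. On every
network satisfying Assumption~\ref{a2} there are strongly convex quadratic
costs, in some dimension, and constants $c_1,c_2>0$ such that
$|c_1u-c_2-\phi|<\eta$ on $\cI$. The same holds with $K=1$ on some graph.
\end{coro}

\begin{proof}
We may assume that $\phi(e^y)$ is a real trigonometric polynomial in $y$. Since
$\hat\kappa>0$, it equals $\kappa*\psi$ for a real trigonometric polynomial
$\psi$. For $c>\sup|\psi|$, the function $\phi+c\pi^2/2=\kappa*(\psi+c)$ is the
restriction of the Green potential of a positive measure on $(0,\infty)$. By
Lemma~\ref{l2} below it belongs to $\cP(\cI)$, and Theorem~\ref{th1} applies.
\end{proof}

The wells can also be deep. Given finitely many interior points of $\cI$,
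spread a unit mass uniformly in $y$ over the $\delta$-window around each. The
potential is at least $\kappa(2\delta)\ge\log(1/\delta)$ on these windows. It
stays bounded as $\delta\to0$ outside any fixed neighborhood of the points.

\subsection{A step-size known to finite precision}

For a $\delta$-window $\cJ$ centered at $\rho_0$, let $k=\tanh(\delta/2)$.
Define $\omega_\cJ=1$ on $\cJ$, and for $\rho\notin\cJ$ let
\begin{equation}\label{omega}
\omega_\cJ(\rho)=\frac{\mathcal E\bigl(|\rho-\rho_0|/(\rho+\rho_0)\bigr)}
{\mathcal E(k)},\qquad
\mathcal E(x)=\int_x^1\frac{dz}{\sqrt{(z^2-k^2)(1-k^2z^2)}} .
\end{equation}

\begin{coro}\label{c2}
For every instance and every $\rho>0$,
\[
u(\rho)\ \ge\ \omega_\cJ(\rho)\,\min_{\cJ}u .
\]
For each $\cJ$ and $\rho$, the constant is best possible on every network if
$K$ is unrestricted, and for $K=1$ if the network is unrestricted.
\end{coro}

\begin{proof}
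The map $z=(\rho-\rho_0)/(\rho+\rho_0)$ sends $\Omega\setminus\cJ$ onto the unit
disc slit along $[-k,k]$. The differential in \eqref{omega} is single-valued
there, and it is purely imaginary along the slit and along the circle. The real
part of its primitive is thus a single-valued harmonic function, constant on
each boundary component. By this and the symmetry $z\mapsto-z$, $\omega_\cJ$ is
the restriction of the harmonic function on $\Omega\setminus\cJ$ that equals
$1$ on $\cJ$ and $0$ on $\partial\Omega$.

Section~\ref{sub-pot} shows that $u$ is nonnegative and superharmonic on
$\Omega$, so the inequality follows from the minimum principle. The proof of
Lemma~\ref{l2}, applied on $\cJ$ with $v=1$, shows that $\omega_\cJ$ is
superharmonic on $\Omega$. Hence $\omega_\cJ\in\cP(\cI)$ for every $\cI$. Choose
$\cI$ containing $\cJ$ and $\rho$, and apply Theorem~\ref{th1} with $\eta\to0$.
\end{proof}

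As $\delta\to0$ we have $\mathcal E(k)\sim\log(1/\delta)$, while the numerator
in \eqref{omega} is at least $g(\rho,\rho_0)$ and tends to it. Tuning to
relative precision $\delta$ can therefore guarantee a gain of at most
$(1+o(1))\log(1/\delta)/g(\rho,\rho_0)$ over the step-size $\rho\neq\rho_0$.

\subsection{Search by rate evaluations}

A \emph{$q$-evaluation search} knows the network and $K$. It chooses $q$ points
of $\cI$ adaptively, possibly at random, and receives the exact value of
$\alpha$ at each of them. It then outputs $\hat\rho\in\cI$. It has no other
access to the costs. Let $\Lambda=\log(\rho_+/\rho_-)$.

\begin{coro}\label{c3}
Fix a network satisfying Assumption~\ref{a2}, an integer $q\ge0$ and
$0<\delta<\min(1,\Lambda/(8q+8))$. For every $q$-evaluation search there are
strongly convex quadratic costs, in some dimension, and a $\delta$-window
$\cJ\subset\cI$ such that, with probability at least $1/2$,
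\[
\min_\cJ u\ \ge\ \frac{\Lambda\log(1/\delta)}{32\pi^2(q+1)}\ u(\hat\rho).
\]
\end{coro}

The proof is in the Appendix. Letting $\delta\to0$, we see that no fixed number
of evaluations guarantees a fixed fraction of the optimal speed. For fixed $q$
and $\cI$ the order $\log(1/\delta)$ is exact, because by Corollary~\ref{c2} an
arbitrary point of $\cI$ loses no more than that.

\section{Proof of Theorem \ref{th1}}\label{sec-prf}

We first express $u$ through the roots of a polynomial $p_\rho$, which leads to
Item i). Next we approximate every element of $\cP(\cI)$ by the decay rate of a
system of oscillators. Finally we embed that system in ADMM in two ways. In both
embeddings, a fixed number of roots of $p_\rho$ have order $\eps$ and follow the
oscillators, and the other roots are too far from zero to affect the rate.

\subsection{Preliminary results}

The matrices $V$ and $W$ are nonnegative. Assumption~\ref{a2} gives
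$V+W=S^*S>0$, $\ker V=\colsp(\un)$ and $\un^*W\un=T$. In particular, every
proper principal submatrix of $V$ is positive definite. Define
\[
Z(s)=V+s^2W,\qquad p_\rho(s)=\det\bigl(Z(s)\otimes I_K-sH/\rho\bigr).
\]
Diagonalizing $V$ and $W$ by a common congruence shows that $\det Z$ has a
double root at $0$ and that its other roots are purely imaginary. Likewise, a
proper principal minor of $Z$ has only nonzero imaginary roots. Formula
\eqref{defR} defines $R(\rho)$, and hence $u(\rho)$, for all $\rho\in\Omega$.

\begin{lemma}\label{l1}
Let $\rho\in\Omega$.
\begin{itemize}
\item[a)] Every root of $p_\rho$ satisfies $\re s\ge0$. A nonzero root with
$\re s=0$ is a root for every value of $\rho$.
\item[b)] The root $0$ has multiplicity $K$. There are at most $d$ other roots,
counted with multiplicity, and at least one if $\rho>0$.
\item[c)] The nonzero eigenvalues of $R(\rho)$ are the numbers $1/(1+s)$, where
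$s$ is a nonzero root. Hence
\begin{equation}\label{uroots}
u(\rho)=\min\{\log|1+s|\ :\ p_\rho(s)=0,\ s\neq0\}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We omit the factors $\otimes I_K$.

a) If $Z(s)x=sHx/\rho$ with $s\ne0$ and $x\ne0$, then
\[
\re(s)\,\bigl(x^*Vx/|s|^2+x^*Wx\bigr)=\re(1/\rho)\,x^*Hx .
\]
The bracket is positive, so $\re s\ge0$. Equality forces $Hx=0$.

b) Use a basis whose first $K$ vectors are $\un\otimes e_1,\dots,\un\otimes
e_K$. The first $K$ rows of the transformed matrix are divisible by $s$. Divide
them by $s$ and set $s=0$. The result is block triangular, and its diagonal
blocks are $-\sum_nH_n/\rho$ and the restriction of $V$ to a complement of its
kernel. Both are invertible, so the multiplicity is $K$. In a basis that
diagonalizes $W$, only $K\rank W$ rows have degree two. Hence
$\deg p_\rho\le KN+K\rank W=d+K$. If $\rho>0$, then
$p_\rho(-t)\ge(\det Z(t))^K$ for $t>0$, so $\deg p_\rho\ge2K$.

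c) Put $P_\perp=I-P$. The matrix $R=\Pi_\cK-P-Q(I-2P)$ has its range in $\cK$.
For $\lambda\ne0$, the equation $R\zeta=\lambda\zeta$ therefore means that
$\zeta\in\cK$ and that, for some $x$,
\[
\lambda P\zeta=PMx,\qquad(\lambda-1)P_\perp\zeta=P_\perp Mx,\qquad
(H/\rho+M^*M)x=M^*(P\zeta-P_\perp\zeta).
\]
If $\lambda\ne1$, the first two equations determine $\zeta\in\cK$ from $x$, and
$\zeta=0$ exactly when $x=0$. With $s=1/\lambda-1$, the third equation becomes
$Hx/\rho=(sW+V/s)x$, as required.

If $\lambda=1$, then $P_\perp Mx=0$, $P\zeta=Mx$ and
$Hx=-\rho M^*P_\perp\zeta$. Thus all blocks of $x$ are equal and $x^*Hx=0$,
which gives $x=0$. Then $P\zeta=0$ and $M^*\zeta=0$, so $\zeta$ is orthogonal to
$\cK$ and vanishes.
\end{proof}

We shall use Hurwitz's theorem in the following form. Suppose that polynomials
of bounded degree converge, pointwise outside a finite set, to a nonzero
polynomial. Then their roots converge with multiplicity to the roots of the
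limit, and any surplus roots tend to infinity. In each application in this
section, the limit is also valid when $\rho$ runs along a convergent sequence in
$\cI$. The resulting convergence of curves is therefore uniform on $\cI$.

\subsection{The representation}\label{sub-pot}

We use the following classical facts \cite{ransford,armitage}. The Dirichlet
problem is solvable in a domain bounded by finitely many nondegenerate continua.
A nonnegative superharmonic function whose greatest harmonic minorant is zero is
the Green potential of its Riesz measure. The logarithm of the spectral radius
of a holomorphic matrix function is subharmonic \cite{vesentini}.

\begin{lemma}\label{l2}
Let $v\ge0$ be superharmonic on $\Omega$, with a finite and continuous
restriction to $\cI$. This restriction belongs to $\cP(\cI)$, and so does every
uniform limit of such restrictions.
\end{lemma}

\begin{proof}
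For $\phi$ continuous on $\cI$, let $h_\phi$ be harmonic on
$\Omega\setminus\cI$, with the continuous boundary values $\phi$ on $\cI$ and
$0$ on $\partial\Omega\cup\{\infty\}$. If $\phi=v|_\cI$, the minimum principle
gives $0\le h_\phi\le v$, and $h_\phi=v$ on $\cI$. Hence $h_\phi$ inherits the
super-mean inequality at the points of $\cI$, and it is superharmonic on
$\Omega$. By the maximum principle, $h_\phi$ depends continuously on $\phi$ in
the uniform norm. It is thus also nonnegative and superharmonic when $\phi$ is a
uniform limit of such restrictions. Since $h_\phi$ vanishes at the boundary of
$\Omega$, it is a Green potential. Its Riesz measure is carried by the compact
set $\cI$, and so it is finite.
\end{proof}

The matrix $R(\rho)$ is holomorphic on $\Omega$. By Lemma~\ref{l1}, $u$ is
nonnegative on $\Omega$ and finite on $(0,\infty)$. It is continuous on
$(0,\infty)$, and superharmonic on $\Omega$ by Vesentini's theorem.
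Lemma~\ref{l2} now proves Item i).

\subsection{Damped oscillators}

An \emph{oscillator} is a pair $(C,B)$ of real $k\times k$ matrices, for some
$k\ge1$, of the following kind. The matrix $C$ is diagonal and nonnegative. The
matrix $B$ is symmetric, with nonpositive off-diagonal entries and positive row
sums, so that $B>0$. The \emph{decay curve} of the oscillator is
\[
a_{C,B}(\rho)=\min\{\re\sigma\ :\ \det(\sigma^2I-\sigma C/\rho+B)=0\}.
\]
Let $\cM$ be the closure of the set of decay curves in the uniform norm on
$\cI$. Replacing $(C,B)$ by $(cC,c^2B)$ multiplies the curve by $c>0$. A direct
sum of oscillators has the minimum of their curves as its curve. Hence $\cM$ is
stable under positive multiples and finite minima.

\begin{lemma}\label{l3}
Let $m,n\ge1$, let $t_1,\dots,t_m>0$, and put $G=\sum_jg(\cdot,t_j)$. Then
$\Phi_n\circ G\in\cM$, where
\[
\Phi_n(y)=\frac{2n\sinh(y/n)}{\cosh(y/n)+\cos(\pi/(2n))},\qquad
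\Phi_n(\infty)=2n .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a cyclic system.} Let $U$ be the unitary matrix of size $n+m$
given by $Ue_j=e_{j+1}$ for $j<n+m$ and $Ue_{n+m}=\ii e_1$. Since
$U^{n+m}=\ii I$, the matrix $I-U$ is invertible, and
$\Delta_0=-\ii(I+U)(I-U)^{-1}$ is Hermitian. For $Y=\diag(y_j)$,
\[
\det(Y+\ii\Delta_0)\det(I-U)=\det\bigl(Y+I-(Y-I)U\bigr)
=\prod_j(y_j+1)-\ii\prod_j(y_j-1).
\]
Take $Y=C_0/\rho-zE_0$, where $C_0=\diag(0_n,t_1,\dots,t_m)$ and
$E_0=\diag(I_n,0_m)$. Then $F_\rho(z)=\det(Y+\ii\Delta_0)$ is a nonzero multiple
of
\[
(1-z)^n-\ii(-1)^nb(\rho)(1+z)^n,\qquad
b(\rho)=\prod_j\frac{t_j-\rho}{t_j+\rho}.
\]
Here $b$ is real and $|b|=e^{-G}<1$. The $n$ roots are $z=(1-\nu)/(1+\nu)$,
where $\nu^n=\ii(-1)^nb$. Their real parts are $(1-|\nu|^2)/|1+\nu|^2$, with
$|\nu|=e^{-G/n}$. The smallest occurs at $|\arg\nu|=\pi/(2n)$ and equals
$\Phi_n(G)/(2n)$. This value is also correct when $b=0$.

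\emph{Step 2: real entries with the required signs.} Let
\[
\Delta_1=\begin{bmatrix}\re\Delta_0&-\im\Delta_0\\
\im\Delta_0&\re\Delta_0\end{bmatrix},\qquad
\Delta=\begin{bmatrix}\Delta_1-c^2\un\un^*&-c\un\\-c\un^*&-1\end{bmatrix},
\]
where $c>0$ is so large that all entries of the real symmetric matrix $\Delta$
are negative. Let $C=C_0\oplus C_0\oplus0$, $E=E_0\oplus E_0\oplus0$ and
$X=C/\rho+\ii\Delta$. Conjugation by
$\left[\begin{smallmatrix}I&I\\-\ii I&\ii I\end{smallmatrix}\right]$ fixes
$Y\oplus Y$ and turns $\Delta_1$ into $\Delta_0\oplus\Delta_0^{\mathsf T}$.
Eliminating the last coordinate therefore gives
\[
\det(X-zE)=-\ii\det\bigl((Y\oplus Y)+\ii\Delta_1\bigr)=-\ii F_\rho(z)^2 .
\]
Let $X_0$ be the principal submatrix of $X$ on the $2m+1$ indices where $E$
vanishes. Its eigenvalues have positive real parts. Indeed, a unit eigenvector
$w$, extended by zeros, gives the real part $w^*Cw/\rho$. This vanishes only if
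$w$ is supported on the last index, and such a vector is not an eigenvector
because $c\ne0$.

\emph{Step 3: a first-order system.} For $\theta>0$ let
$E_\theta=E+\theta(I-E)$. The polynomial $\det(X-zE_\theta)$ has degree
$2n+2m+1$. As $\theta\to0$, $2n$ of its roots converge to those of $F_\rho^2$.
To find the others, put $z=\xi/\theta$ and multiply by $\theta$ the $2n$ rows on
which $E$ is nonzero. The determinant tends to $\xi^{2n}\det(X_0-\xi I)$. The
other $2m+1$ roots thus have real parts tending to $+\infty$. Put
\[
C'=E_\theta^{-1/2}CE_\theta^{-1/2},\qquad
\Delta'=E_\theta^{-1/2}\Delta E_\theta^{-1/2}.
\]
We have shown that the smallest real part of an eigenvalue of
$C'/\rho+\ii\Delta'$ converges uniformly to $\Phi_n(G)/(2n)$.

\emph{Step 4: a second-order system.} This step is the rotating-wave
approximation of mechanics. Fix $\theta$. For large $\omega$, the pair
$(2C',\omega^2I+2\omega\Delta')$ is an oscillator. With $\sigma=\ii\omega+z$,
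\[
\frac{\sigma^2I-2\sigma C'/\rho+\omega^2I+2\omega\Delta'}{2\ii\omega}
\ \longrightarrow\ zI-C'/\rho-\ii\Delta'\qquad(\omega\to\infty).
\]
Half of the roots $\sigma$ are therefore $\ii\omega+z_j+o(1)$, where the $z_j$
are the eigenvalues of $C'/\rho+\ii\Delta'$. The other half are their complex
conjugates. Hence $\min_j\re z_j\in\cM$, and Step 3 completes the proof.
\end{proof}

\begin{lemma}\label{l4}
$\cP(\cI)\subset\cM$.
\end{lemma}

\begin{proof}
Let $\phi\in\cP(\cI)$ be the potential of $\mu$. Since $0\in\cM$, we may assume
$\mu\ne0$. Fix $\eta>0$ and $\rho_0\in\cI$. It suffices to find $\psi\in\cM$
such that
\begin{equation}\label{onept}
\psi>\phi-\eta\ \text{ on }\cI,\qquad\psi(\rho_0)<\phi(\rho_0)+\eta .
\end{equation}
Indeed, the second inequality persists near $\rho_0$. By compactness, the
minimum of finitely many such $\psi$ is then within $\eta$ of $\phi$.

The kernel $g_A=\min(g,A)$ is continuous on $\cI^2$. By Dini's theorem we can
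fix $A$ such that $\int g_A(\cdot,t)\,d\mu(t)>\phi-\eta/2$ on $\cI$. The measure
$\mu$ has no atoms, because $\phi$ is finite. Cut $\cI$ into short intervals,
with $\rho_0$ among the endpoints. Move the mass of each interval to the
endpoint farther from $\rho_0$, and round it down to a multiple of $1/l$, where
$l$ is an integer. Neither operation increases the potential at $\rho_0$. For a
fine partition and large $l$ we obtain points $t_1,\dots,t_m$, with repetitions
and $m\ge1$, such that
\[
\frac1l\sum_jg_A(\cdot,t_j)>\phi-\eta\ \text{ on }\cI,\qquad
\frac1l\sum_jg(\rho_0,t_j)\le\phi(\rho_0).
\]
Each $\Phi_n$ is increasing, and $\Phi_n(y)\to y$ uniformly on bounded sets.
Since $G\ge\sum_jg_A(\cdot,t_j)$, the function $\psi=\Phi_n(G)/l$ satisfies
\eqref{onept} for large $n$. It belongs to $\cM$ by Lemma~\ref{l3}.
\end{proof}

It remains to realize the decay curves by ADMM. We may use quadratic costs that
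only satisfy Assumption~\ref{a1}. Indeed, $\alpha$ is positive and jointly
continuous in $(H,\rho)$, so adding a small multiple of $\|x\|^2$ to every cost
preserves \eqref{approx}.

\subsection{The case of a given network}

Fix a network and an oscillator $(C,B)$ of size $k$. We construct costs in
dimension $K=2k$ for which $u/\eps\to a_{C,B}$ uniformly on $\cI$. Together with
Lemma~\ref{l4}, this proves Item ii).

Consider the $N\times2$ matrices $F=[e_1,e_2]$ and $F_2=[0,e_2]$. Let $Z_0(s)$
be $Z(s)$ without its first two rows and columns, with $\det Z_0=1$ if $N=2$.
The matrix
\[
J=\begin{bmatrix}V&F\\F^*&0\end{bmatrix}
\]
has determinant $\det Z_0(0)\ne0$. Write the last column of $J^{-1}$ as
$(\psi,y_1,y_2)$. Then $\psi(1)=0$, $\psi(2)=1$ and $\psi^*V\psi+y_2=0$. The
last diagonal entry of $J^{-1}$ is therefore $-c$, where $c=\psi^*V\psi>0$.

Let $\Theta=(TB/c)^{1/2}$. For $(x',x'')\in\RR^k\times\RR^k$ define
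\[
f_1=\frac{\eps T}2\,x'^*Cx'+\frac{\|x''\|^2}{2\eps^2},\qquad
f_2=\frac{\|x''-\eps\Theta x'\|^2}{2\eps^2},\qquad f_n=0\quad(n>2).
\]
Their sum is positive definite, since $\Theta$ is invertible. Set
\[
\cA_\eps(s)=\begin{bmatrix}
Z(s)\otimes I_k-\dfrac{\eps sT}{\rho}e_1e_1^*\otimes C&0&-\eps F_2\otimes\Theta\\
0&Z(s)\otimes I_k&F\otimes I_k\\
-\eps F_2^*\otimes\Theta&F^*\otimes I_k&\dfrac{\rho\eps^2}{s}I_{2k}
\end{bmatrix}.
\]
Eliminating the last block gives
$\det\cA_\eps(s)=(\rho\eps^2/s)^{2k}p_\rho(s)$. By Lemma~\ref{l1}-b), this is a
polynomial whose roots are the nonzero roots of $p_\rho$.

For fixed $s\ne0$, it tends to $(\det Z(s)\det Z_0(s))^k$ as $\eps\to0$. Hence
exactly $2k$ roots tend to zero. The others tend to infinity or to nonzero
imaginary numbers, so $\log|1+s|$ stays bounded away from zero for them.

To locate the small roots, put $s=\eps\sigma$ with $\sigma\ne0$. Write the first
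block of variables as $\eps^{-1}\un\otimes\xi+\xi'$, where $\xi'(1)=0$. The
associated congruence multiplies the determinant by $\eps^{-2k}$. Recall that
$V\un=0$ and $\un^*W\un=T$. If $V_1$ denotes $V$ without its first row and
column, the transformed matrix converges to
\[
(V_1\otimes I_k)\ \oplus\ \begin{bmatrix}
T(\sigma^2I-\sigma C/\rho)&0&-[0,1]\otimes\Theta\\
0&V\otimes I_k&F\otimes I_k\\
-[0,1]^*\otimes\Theta&F^*\otimes I_k&0\end{bmatrix}.
\]
In the second summand, the Schur complement of $J\otimes I_k$ is
\[
T(\sigma^2I-\sigma C/\rho)+c\,\Theta^2=T(\sigma^2I-\sigma C/\rho+B).
\]
Thus $\eps^{-2k}\det\cA_\eps(\eps\sigma)$ tends to a nonzero multiple of
$\det(\sigma^2I-\sigma C/\rho+B)$. The $2k$ small roots are
$\eps(\sigma_j+o(1))$, where the $\sigma_j$ are the roots of the oscillator.
Equation \eqref{uroots} gives $u/\eps\to a_{C,B}$.

\subsection{The scalar case}

By continuity and rescaling, it is enough to treat an oscillator for which $B$
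has integer entries. Start from vertices $0,1,\dots,k$, and add new vertices as
follows.
\begin{itemize}
\item For $1\le i<j\le k$, join $i$ and $j$ by $4|B_{ij}|$ paths of length two.
\item For $1\le i\le k$, join $i$ and $0$ by $4\sum_jB_{ij}$ paths of length
two.
\item Attach $l$ leaves to each of the vertices $1,\dots,k$.
\end{itemize}
The graph is simple and connected. Put $\eps=(2l)^{-1/2}$. Choose scalar
quadratic costs with curvature $\eps^{-2}$ at vertex $0$, curvature
$C_{ii}/\eps$ at vertex $i\in\{1,\dots,k\}$, and curvature zero elsewhere.

On a graph with degree matrix $D$ and adjacency matrix $A$, we have
$V=(D-A)/2$ and $W=(D+A)/2$. Hence
\begin{equation}\label{Zgraph}
Z(s)=\tfrac12\bigl((1+s^2)D-(1-s^2)A\bigr).
\end{equation}
Eliminate the leaves and the midpoints of the paths from the determinant
$p_\rho$. Every pivot is a constant multiple of $1+s^2$. A leaf, with its edge,
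contributes $2s^2/(1+s^2)$ to the diagonal entry of its neighbor. A path
contributes to its two endpoints the matrix
\[
\frac{1+s^2}2I_2-\frac{(1-s^2)^2}{4(1+s^2)}\un\un^*
=\frac1{1+s^2}\left(\frac14\begin{bmatrix}1&-1\\-1&1\end{bmatrix}
+s^2\times\text{a polynomial matrix}\right).
\]
Up to a constant and a power of $1+s^2$, $p_\rho(s)$ is therefore the
determinant of the matrix
\[
\mathcal B_\eps(s)=\hat B+s^2B_1(s)+
\begin{bmatrix}-\dfrac{s(1+s^2)}{\rho\eps^2}&0\\
0&\dfrac{s^2}{\eps^2}I_k-\dfrac{s(1+s^2)}{\rho\eps}C\end{bmatrix}
\]
of size $k+1$. The constant matrix $\hat B$ has $B$ as its lower right block.
Neither $\hat B$ nor the polynomial matrix $B_1$ depends on $l$.

As $l\to\infty$, $\det(\eps^2\mathcal B_\eps(s))\to-s^{2k+1}(1+s^2)/\rho$. So
$2k+1$ roots tend to zero, one of which is the simple root $0$. The others tend
to $\pm\ii$ or to infinity. Putting $s=\eps\sigma$ and multiplying the first row
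by $\eps$, we also obtain
\[
\eps\det\mathcal B_\eps(\eps\sigma)\longrightarrow
-\frac\sigma\rho\,\det(\sigma^2I-\sigma C/\rho+B).
\]
The $2k$ small nonzero roots are again $\eps(\sigma_j+o(1))$. Hence
$u/\eps\to a_{C,B}$, and Lemma~\ref{l4} gives Item iii). This completes the
proof of Theorem~\ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{sec-prf2}

\subsection{The inequality}

Let $r=|\rho-\rho'|/(\rho+\rho')$, $\gamma=r^{1/d}<1$ and $\beta(s)=|1+s|-1$.
By Lemma~\ref{l1}, $1/\tau(\rho)$ is the minimum of $\beta$ over the nonzero
roots of $p_\rho$. Let $s$ attain this minimum. By symmetry in $\rho$ and
$\rho'$, it suffices to find a nonzero root $s'$ of $p_{\rho'}$ such that
\begin{equation}\label{goal}
\beta(s')\le\frac{1+\gamma}{1-\gamma}\,\beta(s).
\end{equation}
If $\re s=0$, Lemma~\ref{l1}-a) allows $s'=s$.

Otherwise $Z(s)/s=V/s+sW$ has a positive definite Hermitian part, and so does
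its inverse. The eigenvalues $\xi_j$ of
$H^{1/2}(sZ(s)^{-1}\otimes I_K)H^{1/2}$ thus satisfy $\re\xi_j\ge0$. For $t>0$,
\[
p_t(\pm s)=(\det Z(s))^K\prod_j(1\mp\xi_j/t).
\]
Since $p_\rho(s)=0$, one of the $\xi_j$ equals $\rho$. Let $s_i$ be the nonzero
roots of the real polynomial $p_{\rho'}$. Then
\[
\prod_i\left|\frac{s-s_i}{s+\bar s_i}\right|
=\left|\frac{p_{\rho'}(s)}{p_{\rho'}(-s)}\right|
=\prod_j\left|\frac{\rho'-\xi_j}{\rho'+\xi_j}\right|\le r .
\]
There are at most $d$ factors on the left. Some root $s'$ therefore satisfies
$|s-s'|\le\gamma|s+\bar s'|$. This means that $\re s'>0$ and that the distance
from $s$ to $s'$, in the hyperbolic metric $|ds|/\re s$, is at most
$\log\frac{1+\gamma}{1-\gamma}$. The Euclidean gradient of $\log\beta$ has norm
$1/\beta(s)\le1/\re s$. So $\log\beta$ is $1$-Lipschitz for that metric, and
\eqref{goal} follows.

\subsection{The line network}

On the line, $\ker W$ is spanned by the alternating vector, which gives
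$d=2K(N-1)$. Rescaling the costs, we may assume that $\rho>\rho'=1$.

First let $K=1$, $m=N-1$ and $H=e_1e_1^*$. With $s=(1-\nu)/(1+\nu)$, formula
\eqref{Zgraph} gives
\[
(1+\nu)^2\bigl(Z(s)-sH/\rho\bigr)=(1+\nu^2)D-2\nu A-(1-\nu^2)H/\rho .
\]
The vector $x(n)=\nu^{N-n}+\nu^{n-N}$ is annihilated by rows $2,\dots,N$. The
first row yields
\[
(1-\nu^2)\bigl(\nu^{-m}-\nu^m-(\nu^m+\nu^{-m})/\rho\bigr),
\]
which vanishes when $\nu^{2m}=(\rho-1)/(\rho+1)$. We obtain $d=2m$ distinct
nonzero roots, and by Lemma~\ref{l1}-b) there are no others. As
$\rho\downarrow1$ they all tend to $s=1$, which is thus a root of $p_1$ of
multiplicity $d$. Since $1/(1+s)=(1+\nu)/2$,
\begin{equation}\label{line}
\alpha(\rho)=\frac12+\frac12\left(\frac{\rho-1}{\rho+1}\right)^{1/d},
\qquad\rho\ge1 .
\end{equation}
Hence $\tau(1)=1$ and $\tau(\rho)=(1+\gamma)/(1-\gamma)$, which is equality in
\eqref{pick}.

For $K>1$ we join the $K$ coordinate lines end to end. Writing
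$w=(w_1,\dots,w_K)$, take
\[
f_1(w)=\frac{w_1^2}2+\frac b2\sum_{j<K,\ j\text{ even}}(w_j-w_{j+1})^2,\qquad
f_N(w)=\frac b2\sum_{j<K,\ j\text{ odd}}(w_j-w_{j+1})^2,
\]
and let the other costs vanish. Assumption~\ref{a1} holds for $b>0$. We have
$H=H_0+b\,\Gamma\Gamma^*$, where $H_0$ comes from $w_1^2/2$ and $\Gamma$ has
$K-1$ independent columns. With $X(s)=Z(s)\otimes I_K-sH_0/\rho$,
\[
\Bigl(\frac{\rho}{sb}\Bigr)^{K-1}p_\rho(s)
=\det\begin{bmatrix}X(s)&\Gamma\\\Gamma^*&\frac{\rho}{sb}I\end{bmatrix}
\ \longrightarrow\ \det\begin{bmatrix}X(s)&\Gamma\\\Gamma^*&0\end{bmatrix}
\qquad(b\to\infty).
\]
The limit is a nonzero multiple of the determinant of the form $X(s)$ restricted
to $\ker\Gamma^*$. That restriction is the matrix of the scalar example on a
line with $K(N-1)$ edges. For each $\rho\ge1$, its $d$ nonzero roots attract $d$
nonzero roots of $p_\rho$, and $p_\rho$ has no others. Thus $\alpha(\rho)$ tends
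to the value \eqref{line}, which proves Item ii).

By the Bauer--Fike theorem, the non-Lipschitz growth in \eqref{line} implies
that $R(1)$ is not diagonalizable in the scalar example. The diagonalizability
asserted in \cite[Lemma~6]{ibch} thus fails in general. We have not used it.

\section{Numerical Illustrations}\label{sec-num}

The values below are evaluations of our formulas. The first table gives
\eqref{line} for $N=51$ and $K=1$. A relative error of $10^{-12}$ on the
step-size already divides the speed by more than five.
\[
\begin{array}{c|ccccc}
\rho&1&1+10^{-12}&1+10^{-6}&1.01&2\\\hline
\alpha&0.500&0.877&0.932&0.974&0.995
\end{array}
\]
The second table gives $1/\omega_\cJ(2\rho_0)$. By Corollary~\ref{c2}, this is
the supremum over all instances of the factor by which a whole $\delta$-window
around $\rho_0$ can outperform the step-size $2\rho_0$.
\[
\begin{array}{c|cccc}
\delta&10^{-1}&10^{-2}&10^{-3}&10^{-6}\\\hline
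1/\omega_\cJ(2\rho_0)&3.34&5.45&7.55&13.8
\end{array}
\]

\section{Conclusion}\label{sec-concl}

Under the assumptions of \cite{ibch}, the rescaled speed curves of distributed
ADMM on a compact interval are dense in the cone of continuous Green potentials,
and they never leave it. The single well found in \cite{ibch} for equal
curvatures therefore extends neither to all costs on any given network, nor to
scalar costs on all networks. What does extend is the sharp inequality of
Corollary~\ref{c2}.

These results concern the asymptotic rate, which need not predict the error
after a moderate number of iterations. Our constructions are also badly
conditioned. The description of the attainable curves under a bound on the
condition number remains open.

\appendix[Proof of Corollary \ref{c3}]

We build instances whose speeds agree exactly with a common curve, except on one
subinterval that hides a well. The \emph{direct sum} of instances on the same
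network gives each agent the sum of its costs, taken in separate variables. The
polynomials $p_\rho$ multiply, so by \eqref{uroots} the speed of a direct sum is
the minimum of the speeds.

We work in the variable $y=\log\rho$. Partition the interval into $m=2(q+1)$
cells of width $w=\Lambda/m$, and note that $\delta<w/4$. Let $\cJ_j$ be the
$\delta$-window at the center of cell $j$. Let $\psi_j$ be the potential of the
probability measure that is uniform in $y$ on $\cJ_j$. It is continuous, and
$\psi_j\ge\kappa(2\delta)\ge\log(1/\delta)$ on $\cJ_j$. Since $\kappa$ decreases
on $(0,\infty)$, on cell $i$ we have
\[
\sum_{j\ne i}\psi_j\le2\sum_{l\ge0}\kappa\bigl((l+\tfrac14)w\bigr)
\le\frac8w\int_0^\infty\kappa=\frac{2\pi^2}w=:c .
\]
Define $\phi_0=\sum_j\psi_j$ and $\phi_i=2c+\sum_{j\ne i}\psi_j$ for
$1\le i\le m$. These functions belong to $\cP(\cI)$ by Lemma~\ref{l2}. Moreover
$\phi_i\le3c$ on cell $i$, and $\phi_i\ge\phi_0+c$ outside it.

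Apply Theorem~\ref{th1}-ii) to $\phi_0,\dots,\phi_m$, with a common $\eps$ and
with $\eta=\frac12\min(c,\log(1/\delta))$. We obtain instances whose speeds
$u_0,\dots,u_m$ satisfy, for $i\ge1$,
\[
u_i\le4c\eps\ \text{ on cell }i,\qquad u_i>u_0\ \text{ outside cell }i,\qquad
u_0\ge\tfrac\eps2\log(1/\delta)\ \text{ on }\cJ_i .
\]
Replacing each instance by a direct sum of copies of itself, we may assume that
they all have the same dimension.

Let $\bar u=\min_{0\le i\le m}u_i$, so that $\bar u\le4c\eps$ on $\cI$. For
$1\le j\le m$, let $u^{(j)}$ be the speed of the direct sum of all these
instances except number $j$. The $m$ sums have a common dimension. We have
$u^{(j)}=\bar u$ outside cell $j$, and $u^{(j)}=u_0$ on cell $j$.

Fix the random choices of the search and answer its queries with $e^{-\bar u}$.
The queries and the output meet at most $q+1=m/2$ cells. If cell $j$ is not one
of them, the search behaves in the same way on the instance with speed
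$u^{(j)}$, and $u^{(j)}(\hat\rho)\le4c\eps$. Averaging over $j$ and over the
random choices, we find an index $j$ for which this happens with probability at
least $1/2$. In that event
\[
\frac{\min_{\cJ_j}u^{(j)}}{u^{(j)}(\hat\rho)}\ \ge\ \frac{\log(1/\delta)}{8c}
=\frac{\Lambda\log(1/\delta)}{32\pi^2(q+1)},
\]
which proves the corollary.

\end{document}
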